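# A Short Proof of Strong Duality in Bayesian Sequential Joint Detection and Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sequential scheme has to choose among several hypotheses and estimate a random parameter, using as few samples as possible on average and keeping all errors below given levels. Reinhard, Fauß and Zoubir state that this problem is solved by a Bellman policy whose cost coefficients maximize the Lagrangian dual. We give a short, self-contained proof. It rests on one observation: a directional derivative of a Bellman equation is again a Bellman equation, restricted to the optimal actions. If the optimal action is unique, duality follows in a few lines. If it is not, the intermediate value theorem provides a nonrandomized way to break the ties. An example shows that ties can have probability one even for continuous posteriors, and that the theorem is false if every tie is resolved by stopping.

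**Keywords:** Joint detection and estimation; Lagrangian duality; Multiple hypotheses; Stopping time

**Subject Classifications:** 62L10; 62L12; 62L15; 90C40.

## 1. Introduction

A receiver that decodes a symbol may also need the noise power, and a radar that detects a target also needs its position. The joint treatment of such tasks dates from Middleton and Esposito (1968). When samples are expensive, one adds a stopping rule in the manner of Wald (1947) and asks for the shortest average run-length that meets prescribed error levels.

Dynamic programming minimizes any weighted sum of the run-length and the errors. The difficulty is to show that suitable weights make the resulting scheme meet all the prescribed levels at once.

### 1.1. State of the Art

Novikov (2009) characterized the optimal sequential tests of multiple hypotheses for given weights. Fauß and Zoubir (2015) identified the derivatives of the optimal cost with the error probabilities and used this to find the weights; see also Fauß et al. (2020). Reinhard et al. (2018) carried the method over to joint detection and estimation. A recent survey is Reinhard and Zoubir (2026).

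Our subject is the main result for multiple hypotheses, Theorem 5.1 of Reinhard et al. (2020), a paper we call RFZ. Its proof has five stages: an integrability estimate, a scaling argument meant to show that the stopping boundary is a null set, a recursion for the derivatives, a comparison with a recursion for the errors, and a case analysis of the dual optimum.

A second route leads through constrained Markov decision processes. One proves compactness and convexity for randomized policies, separates, and then removes the randomization. For atomless models, the last step is due to Dvoretzky et al. (1951) for one stage and to Feinberg and Piunovskiy (2002) for many stages. Both use Lyapunov's convexity theorem. Feinberg and Piunovskiy (2019) use path-connectedness of occupation measures and a reduction of dimension instead, while Dufour and Prieto-Rumeau (2025) study extreme points.

### 1.2. Contributions and Outline

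We prove the duality theorem from backward induction, dominated convergence and the intermediate value theorem. No result of the papers above is used. In particular, we need no topology on policies, no separation theorem and no form of Lyapunov's theorem.

The statement in RFZ needs one correction. It speaks of *the* policy given by the optimal weights, and that policy stops whenever stopping and continuing cost the same. With this convention the theorem is false, as is the null-boundary claim in Lemma 4.1 of RFZ. We prove the theorem as written whenever ties have probability zero. For general ties we prove it, under the continuity hypothesis of RFZ and within their class of nonrandomized policies, for a suitable choice among the tied actions.

Two ideas are borrowed. Theorem 4.1 is a dynamic form of the formula of Danskin (1966) for the derivative of a minimum. The combination of a continuous deformation with a descent to a submodel of lower dimension comes from Feinberg and Piunovskiy (2019). Our simplification is to apply it to the scalar dual function, so that existence, duality and derandomization come from one short induction.

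Section 2 fixes the model, and Section 3 solves the weighted problem. Section 4 differentiates its solution, Section 5 contains the main theorem, and Section 6 gives the counterexample. The proofs are in the appendices.

## 2. Problem Formulation

The observations $X_1,\dots,X_N$ are generated under one of the hypotheses $\mathrm H_1,\dots,\mathrm H_M$, which have prior probabilities $p_m>0$. Under $\mathrm H_m$, their law depends on a real random parameter $\Theta_m$ with known distribution.

### 2.1. Assumptions and Notation

The first four assumptions are those of RFZ.

- **A1** The hypothesis and the parameter are fixed over time.
- **A2** Exactly one hypothesis is true.
- **A3** There is a statistic $\mathbf t_{n+1}=\xi(\mathbf t_n,X_{n+1})$, with $\mathbf t_0$ constant, such that the joint law of $X_{n+1}$, the parameter and the hypothesis given $X_1,\dots,X_n$ depends only on $\mathbf t_n$.
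- **A4** $\mathsf E[\Theta_m^2\mid \mathrm H_m]<\infty$ for every $m$.

The fifth is used only where stated.

- **A5** For each $n\in\{1,\dots,N\}$ there is a measurable real function $U_n$ such that $U_n(\mathbf t_n)$ has a continuous distribution function.

RFZ suppose in their Lemma 4.1 that the posterior probabilities are continuous random variables. This implies A5, with $U_n=p(\mathrm H_1\mid\cdot\,)$. In both of their numerical examples one can also take the sample mean.

We write $Q_{n,t}$ for the law of $\mathbf t_{n+1}$ given $\mathbf t_n=t$, and

$$e_{m,n}=p(\mathrm H_m\mid\mathbf t_n),\qquad w_{m,n}=e_{m,n}\mathsf{Var}[\Theta_m\mid\mathrm H_m,\mathbf t_n].$$

Inequalities between vectors are componentwise, and $|\cdot|$ is the Euclidean norm.

### 2.2. Policies

We merge the stopping rule and the decision rule into one measurable *action* $a_n(\mathbf t_n)$. Action $0$ takes another sample, and action $m\ge1$ stops and accepts $\mathrm H_m$. The available actions are

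$$\Omega_0=\{0\},\qquad \Omega_n=\{0,\dots,M\}\quad(0<n<N),\qquad \Omega_N=\{1,\dots,M\}.$$

A *policy* $\pi$ consists of actions $a_n$ and estimators $\hat\theta_{m,n}(\mathbf t_n)$. Its run-length is $\tau=\min\{n:a_n(\mathbf t_n)\neq0\}$, and its decision is $\delta=a_\tau(\mathbf t_\tau)$.

### 2.3. Performance Measures

The detection and estimation errors are

$$\alpha^m=P(\delta\ne m\mid\mathrm H_m),\qquad \beta^m=\mathsf E\big[\mathbf 1_{\{\delta=m\}}(\Theta_m-\hat\theta_{m,\tau})^2\mid\mathrm H_m\big].$$

For a scheme started in state $t$ at time $n$, they are denoted by $\alpha_n^m(t)$ and $\beta_n^m(t)$. Let $\hat\theta^\star_{m,n}=\mathsf E[\Theta_m\mid\mathrm H_m,\mathbf t_n]$. Conditioning on the data on each event $\{\tau=n\}$ gives

$$p_m\alpha^m=\mathsf E[\mathbf 1_{\{\delta\ne m\}}e_{m,\tau}],\qquad p_m\beta^m=\mathsf E\big[\mathbf 1_{\{\delta=m\}}\big(w_{m,\tau}+e_{m,\tau}(\hat\theta_{m,\tau}-\hat\theta^\star_{m,\tau})^2\big)\big].\tag{2.1}$$

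Hence switching to the posterior means $\hat\theta^\star_{m,n}$ never increases an error. All policies use these estimators unless we say otherwise.

Put $r(\pi)=(p_1\alpha^1,\dots,p_M\alpha^M,p_1\beta^1,\dots,p_M\beta^M)$ and

$$R_{m,n}(\mathbf t_n)=\Big(n,\ (\mathbf 1_{\{i\ne m\}}e_{i,n})_{i=1}^M,\ (\mathbf 1_{\{i=m\}}w_{i,n})_{i=1}^M\Big)\in\mathbb R^{1+2M}.$$

By (2.1), the whole performance of a policy is a single expectation,

$$R(\pi):=\big(\mathsf E[\tau],r(\pi)\big)=\mathsf E[R_{\delta,\tau}(\mathbf t_\tau)].$$

Since $\mathsf E[w_{m,n}]\le\mathsf E[\Theta_m^2\mid\mathrm H_m]$, the variable $K=\sum_{n=1}^N\max_m|R_{m,n}(\mathbf t_n)|$ is integrable. It bounds $|R_{\delta,\tau}(\mathbf t_\tau)|$ for every policy.

### 2.4. Formulation as an Optimization Problem

Given error levels $\bar\alpha^m$ and $\bar\beta^m$, let $b=(p_1\bar\alpha^1,\dots,p_M\bar\alpha^M,p_1\bar\beta^1,\dots,p_M\bar\beta^M)$. The design problem is

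$$\min_\pi\ \mathsf E[\tau]\quad\text{subject to}\quad r(\pi)\le b.\tag{2.2}$$

For cost coefficients $c=(\lambda_1,\dots,\lambda_M,\mu_1,\dots,\mu_M)\ge0$, the corresponding weighted problem is to minimize $\mathsf E[\tau]+c\cdot r(\pi)=(1,c)\cdot R(\pi)$.

## 3. Reduction to an Optimal Stopping Problem

We allow arbitrary weights $v\in\mathbb R^{1+2M}$ and restrictions on the actions. A *menu* $A$ is a family of nonempty sets $A_n(t)\subseteq\Omega_n$ such that each set $\{t:a\in A_n(t)\}$ is measurable. Let $\Pi_A$ be the set of policies with $a_n(t)\in A_n(t)$ for all $n$ and $t$. It is nonempty, since one can always take the smallest allowed action.

The Bellman equations for $A$ and $v$ are

$$V_n^A(t;v)=\min_{a\in A_n(t)}q^A_{a,n}(t;v),\qquad q^A_{a,n}(t;v)=\begin{cases}v\cdot R_{a,n}(t),&a\ge1,\\ \int V^A_{n+1}(\,\cdot\,;v)\,\mathrm dQ_{n,t},&a=0.\end{cases}\tag{3.1}$$

We abbreviate $V_0^A(\mathbf t_0;v)$ to $V_0^A(v)$. The actions that attain the minimum form a smaller menu, denoted by $A[v]$.

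**Theorem 3.1.** *For every menu $A$ and every $v$,*

$$V_0^A(v)=\min_{\pi\in\Pi_A}v\cdot R(\pi).$$

*A policy in $\Pi_A$ attains the minimum if and only if, almost surely, its actions up to and including time $\tau$ belong to $A[v]$. The same holds for a scheme started in state $t$ at time $n$, with $V_n^A(t;v)$ on the left.*

This is the usual verification argument, and Appendix A gives the proof.

For the full menu and $v=(1,c)$, put $\rho_n=V_n^\Omega(\,\cdot\,;v)-n$. Then (3.1) becomes the recursion of RFZ. For $0<n<N$ it reads $\rho_n=\min\{g,d_n\}$, where

$$g=\min_m D^\star_{m,n},\qquad D^\star_{m,n}=\mu_mw_{m,n}+\sum_{i\ne m}\lambda_ie_{i,n},\qquad d_n(t)=1+\int\rho_{n+1}\,\mathrm dQ_{n,t}.$$

At the two ends, $\rho_N=g$ and $\rho_0=d_0$.

A policy in $\Pi_{\Omega[(1,c)]}$ is said to be *parametrized by $c$*. We call $c$ *tie-free* if such a policy almost surely meets, up to and including time $\tau$, only states with a single minimizing action. In that case all policies parametrized by $c$ act identically up to $\tau$, almost surely.

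## 4. Properties of the Cost Function

Write $\partial_uf(v)=\lim_{\varepsilon\downarrow0}\big(f(v+\varepsilon u)-f(v)\big)/\varepsilon$.

**Theorem 4.1.** *For every menu $A$, all $u,v\in\mathbb R^{1+2M}$ and $0\le n\le N$,*

$$\partial_uV_n^A(t;v)=V_n^{A[v]}(t;u).$$

The proof is in Appendix B. It needs no assumption on ties.

By Theorem 3.1, the right-hand side is the least expected $u$-cost among the $v$-optimal policies. Without ties, these policies all have the same performance, so the derivative is linear in $u$. Taking $u$ to be plus or minus a coordinate vector yields the derivative formulas in Theorem 4.1 of RFZ.

**Corollary 4.1.** *If $c$ is tie-free for the scheme started in state $t$ at time $n$, then the policy parametrized by $c$ satisfies*

$$\frac{\partial\rho_n(t)}{\partial\lambda_m}=p(\mathrm H_m\mid\mathbf t_n=t)\,\alpha_n^m(t),\qquad\frac{\partial\rho_n(t)}{\partial\mu_m}=p(\mathrm H_m\mid\mathbf t_n=t)\,\beta_n^m(t).$$

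## 5. Choice of the Optimal Cost Coefficients

The dual of (2.2) is

$$\max_{c\ge0}L(c),\qquad L(c)=\rho_0(\mathbf t_0)-c\cdot b=V_0^\Omega\big((1,c)\big)-c\cdot b.\tag{5.1}$$

For every feasible $\pi$ and every $c\ge0$, Theorem 3.1 gives weak duality:

$$\mathsf E[\tau]\ \ge\ \mathsf E[\tau]+c\cdot(r(\pi)-b)\ \ge\ L(c).\tag{5.2}$$

It therefore suffices to find a feasible policy with $\mathsf E[\tau]\le\max L$. When there are ties, the following lemma supplies one. It exchanges two quantifiers: if each weight vector is served by some policy, then one policy serves them all.

**Lemma 5.1.** *Assume A1–A5. Let $A$ be a menu, $y\in\mathbb R^{1+2M}$, and $C\subseteq\mathbb R^{1+2M}$ a convex cone containing $0$. If $V_0^A(v)\le v\cdot y$ for all $v\in C$, then some $\pi\in\Pi_A$ satisfies $v\cdot R(\pi)\le v\cdot y$ for all $v\in C$.*

The lemma is proved in Appendix C. We can now state the main result.

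**Theorem 5.1.** *Assume A1–A4, and let $c^\star=(\lambda^\star,\mu^\star)$ solve (5.1). Suppose that A5 holds or that $c^\star$ is tie-free.*

1. *Some policy parametrized by $c^\star$ solves (2.2), and its expected run-length equals $L(c^\star)$.*
2. *Every solution of (2.2), with arbitrary estimators, almost surely has the same run-length and decision as a policy parametrized by $c^\star$. It meets with equality every constraint whose coefficient is positive. If $\mu_m^\star>0$, its estimate is almost surely the posterior mean whenever it correctly accepts $\mathrm H_m$.*

The proof is given in Appendix D. In the tie-free case there is essentially one policy parametrized by $c^\star$, so the theorem identifies it with the solution of (2.2). The condition $\mu_m^\star>0$ is needed for the estimator, because a slack constraint leaves room for a worse one.

### 5.1. Linear Programming

Fix $c$, and consider integrable functions $f_n$ with $f_n\le D^\star_{m,n}$ for all $m$ and $n\ge1$, and with $f_n(t)\le1+\int f_{n+1}\,\mathrm dQ_{n,t}$ for $n<N$. The functions $\rho_n$ satisfy these inequalities, and backward induction gives $f_n\le\rho_n$ for every other choice. Maximizing $f_0(\mathbf t_0)-c\cdot b$ over $c\ge0$ and $(f_n)$ is thus a linear program with the same value and the same optimal coefficients as (5.1). This recovers Theorem 5.2 of RFZ.

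### 5.2. Discussion

*Existence of $c^\star$.* As in RFZ, the theorem starts from a solution of (5.1). One exists if some policy $\pi$ satisfies all constraints strictly. Indeed, $L$ is continuous, and $L(c)\le N+c\cdot(r(\pi)-b)\to-\infty$ as $|c|\to\infty$ with $c\ge0$.

*Discrete data.* If A5 fails, append to every $\mathbf t_n$ one uniform random variable that is independent of the model. Then A5 holds and $L$ is unchanged. So Theorem 5.1 holds under A1–A4 alone if ties may be broken at random.

*Time zero.* RFZ require $\tau\ge1$, as we do, but they write $\rho_0=\min\{g,d_0\}$. Suppose that $c^\star$ maximizes their dual function and that $d_0<g(\mathbf t_0)$ at $c^\star$. Their function then agrees with the concave function $L$ near $c^\star$, so $c^\star$ solves (5.1) and Theorem 5.1 applies unchanged. In the remaining case their rule stops before the first sample. To admit such policies, allow stopping actions at $n=0$. The proofs carry over, with the appended uniform variable breaking any tie at time zero.

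## 6. A Counterexample to Fixed Tie-Breaking

Let $M=N=2$ and $p_1=p_2=1/2$. Let $W$ be uniform on $(0.1,0.3)$ and independent of the hypothesis. Given $W$ and $\mathrm H_m$, let $S_1,S_2\in\{1,2\}$ be independent, with

$$P(S_1\ne m\mid W,\mathrm H_m)=W,\qquad P(S_2\ne m\mid W,\mathrm H_m)=W-0.1.$$

The observations are $X_1=(W,S_1)$ and $X_2=S_2$, and $\mathbf t_n$ records the first $n$ of them. Each $\Theta_m$ is standard normal and independent of the data. The error levels are $\bar\alpha^m=0.15$ and $\bar\beta^m=1$.

Assumptions A1–A4 hold. For fixed values of $S_1$ and $S_2$, the posterior probabilities at both times are nonconstant rational functions of $W$. They therefore have densities, which is the continuity hypothesis of RFZ.

Take $c=(10,10,0,0)$. The best decision at time $n$ is $S_n$, so

$$g(\mathbf t_1)=10W,\qquad d_1(\mathbf t_1)=1+10(W-0.1)=10W.$$

Every state at time $1$ is a tie, contrary to Lemma 4.1 of RFZ. (The argument given there varies the posterior probabilities while holding $\mathbf t_n$ fixed, although they are functions of $\mathbf t_n$.) Moreover, $d_0=3<5=g(\mathbf t_0)$ and $L(c)=3-1.5=1.5$.

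The policy that continues exactly when $W<0.2$ has $\alpha^m=0.15$, $\beta^m\le1$ and $\mathsf E[\tau]=1.5$. By (5.2), it solves (2.2) and $c$ solves (5.1). The rule of RFZ stops at every tie, so it has $\mathsf E[\tau]=1\ne L(c)$ and $\alpha^m=0.2>\bar\alpha^m$. Both identities in their Theorem 5.1 fail for this rule.

The hypothesis "A5 or tie-free" cannot be dropped either. Replace $W$ by the constant $0.2$. Averaging (5.2)'s lower bound over the two policies with $\tau=1$ and $\tau=2$ shows that $L\le1.5$, so $c$ is still a dual solution. The four policies parametrized by $c$ have

$$(\alpha^1,\alpha^2)=(0.2,\,0.2),\quad(0.1,\,0.1),\quad(0.28,\,0.02),\quad(0.02,\,0.28).$$

Only the second is feasible, and its run-length is $2$.

## 7. Conclusions

The directional derivatives of a Bellman recursion solve the same recursion on the optimal actions. This one fact gives the link between cost coefficients and errors, and it gives strong duality directly when there are no ties. Combined with an induction on dimension, it also shows that ties can be broken without randomization whenever the statistic is continuously distributed.

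## Appendix A. Proof of Theorem 3.1

We first settle integrability. Put $k_{N+1}=0$ and

$$k_n(t)=\max_m|R_{m,n}(t)|+\int k_{n+1}\,\mathrm dQ_{n,t}.$$

Since $\mathsf E[K]<\infty$, each $k_n(\mathbf t_n)$ is integrable. The states with $k_n=\infty$ form a null set, which is reached with probability zero from every other state, and we discard them. Backward induction in (3.1) shows that $q^A_{a,n}$ and $V_n^A$ are measurable in $t$, vanish at $v=0$, and satisfy the Lipschitz bound

$$|V_n^A(t;v)-V_n^A(t;v')|\le|v-v'|\,k_n(t).\tag{A.1}$$

Now fix $\pi\in\Pi_A$, drop $A$ and $v$ from the notation, and evaluate functions with index $n$ at $\mathbf t_n$. The event $\{\tau>n\}$ is determined by $X_1,\dots,X_n$, so A3 gives $\mathsf E[\mathbf 1_{\{\tau>n\}}q_{0,n}]=\mathsf E[\mathbf 1_{\{\tau>n\}}V_{n+1}]$. Hence

$$\mathsf E\big[\mathbf 1_{\{\tau\ge n\}}(q_{a_n,n}-V_n)\big]=\mathsf E[\mathbf 1_{\{\tau=n\}}v\cdot R_{\delta,n}]+\mathsf E[\mathbf 1_{\{\tau\ge n+1\}}V_{n+1}]-\mathsf E[\mathbf 1_{\{\tau\ge n\}}V_n],$$

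where the middle term is absent for $n=N$. Summing over $n$ gives

$$v\cdot R(\pi)-V_0^A(v)=\mathsf E\Big[\sum_{n=0}^{\tau}(q_{a_n,n}-V_n)\Big].$$

Each summand is nonnegative and vanishes exactly when the action lies in $A[v]$. As $\Pi_{A[v]}$ is nonempty, the claim follows. The same computation applies from any starting time and state. ∎

## Appendix B. Proof of Theorem 4.1

We use backward induction on $n$. For a stopping action $a\ge1$, linearity gives $\partial_uq^A_{a,n}(t;v)=u\cdot R_{a,n}(t)$. For $a=0$, which occurs only when $n<N$, the difference quotients of $V_{n+1}^A$ are bounded by $|u|k_{n+1}$ by (A.1). Dominated convergence and the induction hypothesis then give

$$\partial_uq^A_{0,n}(t;v)=\int V_{n+1}^{A[v]}(\,\cdot\,;u)\,\mathrm dQ_{n,t}.$$

In both cases $\partial_uq^A_{a,n}(t;v)=q^{A[v]}_{a,n}(t;u)$. The one-sided derivative of a minimum of finitely many functions is the least derivative among those attaining the minimum. Therefore

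$$\partial_uV_n^A(t;v)=\min_{a\in A[v]_n(t)}q^{A[v]}_{a,n}(t;u)=V_n^{A[v]}(t;u).\qquad∎$$

## Appendix C. Proof of Lemma 5.1

For any menu $B$, put

$$G^B(v)=V_0^B(v)-v\cdot y=\min_{\pi\in\Pi_B}v\cdot(R(\pi)-y).$$

This function is continuous and positively homogeneous, and the hypothesis says that $G^A\le0$ on $C$. We use induction on the dimension of the span of $C$, for all menus at once. The case $C=\{0\}$ is trivial. Otherwise, by continuity, we may replace $C$ by its closure.

*Shrinking the menu.* After a strictly increasing transformation, the functions $U_n$ take values in $(0,1)$. Fix $\pi^\circ\in\Pi_A$. For $s\in[0,1]$, let $A^s$ allow only the action of $\pi^\circ$ where $U_n\le s$, and let it agree with $A$ elsewhere. Thus $A^0=A$ and $\Pi_{A^1}=\{\pi^\circ\}$. Put

$$\varphi(s)=\max_{v\in C,\ |v|=1}G^{A^s}(v).$$

Let $s<s'$. Then $\Pi_{A^{s'}}\subseteq\Pi_{A^s}$, and a policy in $\Pi_{A^s}$ becomes one in $\Pi_{A^{s'}}$ by changing its actions only where $s<U_n\le s'$. Hence

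$$0\le\varphi(s')-\varphi(s)\le2\sum_{n=1}^N\mathsf E\big[K\,\mathbf 1_{\{s<U_n(\mathbf t_n)\le s'\}}\big].$$

By A5 and the integrability of $K$, it follows that $\varphi$ is continuous.

We know that $\varphi(0)\le0$. If $\varphi(1)\le0$, then $\pi^\circ$ is the required policy. If not, $\varphi(s)=0$ for some $s$. The menu $B=A^s$ then satisfies $G^B\le0$ on $C$, and $G^B(v)=0$ for some unit vector $v\in C$.

*Lowering the dimension.* For $u\in C$ and $\varepsilon>0$ we have $v+\varepsilon u\in C$. Theorem 4.1 therefore gives

$$G^{B[v]}(u)=\lim_{\varepsilon\downarrow0}\frac{G^B(v+\varepsilon u)}{\varepsilon}\le0.$$

By Theorem 3.1, every $\pi\in\Pi_{B[v]}$ satisfies $v\cdot(R(\pi)-y)=G^B(v)=0$. So if $T$ is the orthogonal projection onto $v^\perp$, then

$$u\cdot(R(\pi)-y)=Tu\cdot(R(\pi)-y)\qquad\text{for all }u\text{ and all }\pi\in\Pi_{B[v]}.\tag{C.1}$$

Consequently $G^{B[v]}\le0$ on the convex cone $TC$. The span of $TC$ has smaller dimension than that of $C$, because $v\in C$ and $Tv=0$. The induction hypothesis yields a policy in $\Pi_{B[v]}\subseteq\Pi_A$ for which the right-hand side of (C.1) is nonpositive for all $u\in C$. This is the required policy. ∎

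## Appendix D. Proof of Theorem 5.1

Write $L^\star=L(c^\star)$. We first find a feasible policy $\pi$ with $\mathsf E[\tau]\le L^\star$.

*If $c^\star$ is tie-free,* let $\pi$ be parametrized by $c^\star$. Theorems 4.1 and 3.1 give $\partial_uL(c^\star)=u\cdot(r(\pi)-b)$ for all $u\in\mathbb R^{2M}$. This is nonpositive whenever $c^\star+\varepsilon u\ge0$ for small $\varepsilon>0$. The coordinate vectors give $r(\pi)\le b$, and $u=-c^\star$ gives $c^\star\cdot(r(\pi)-b)\ge0$. Hence $\mathsf E[\tau]=L^\star-c^\star\cdot(r(\pi)-b)\le L^\star$.

*If A5 holds,* apply Lemma 5.1 with $A=\Omega$, $y=(L^\star,b)$ and $C=\{\gamma(1,c):\gamma\ge0,\ c\ge0\}$. Its hypothesis is exactly the inequality $L(c)\le L^\star$. We obtain a policy $\pi$ with

$$\mathsf E[\tau]+c\cdot(r(\pi)-b)\le L^\star\qquad\text{for all }c\ge0.$$

Taking $c=0$ gives $\mathsf E[\tau]\le L^\star$. Letting each coordinate of $c$ tend to infinity in turn gives $r(\pi)\le b$.

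In both cases, (5.2) shows that (2.2) has a solution and that its value is $L^\star$. Now let $\pi^\star$ be any solution, and let $\tilde\pi$ be the same policy with posterior-mean estimators. Then

$$L^\star=\mathsf E[\tau]\ \ge\ \mathsf E[\tau]+c^\star\cdot(r(\pi^\star)-b)\ \ge\ \mathsf E[\tau]+c^\star\cdot(r(\tilde\pi)-b)\ \ge\ L^\star,$$

so all three inequalities are equalities. The first shows that constraints with positive coefficients are tight. The second, together with (2.1), gives the claim about the estimators. By Theorem 3.1, the third shows that the actions of $\tilde\pi$ up to $\tau$ lie almost surely in $\Omega[(1,c^\star)]$.

Finally, wherever an action of $\tilde\pi$ lies outside this menu, replace it by the smallest action in the menu. This almost surely changes neither $\tau$ nor $\delta$. The result is a solution of (2.2) that is parametrized by $c^\star$, which proves both parts. ∎

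## References

Danskin, J. M. (1966). The theory of max-min, with applications. *SIAM Journal on Applied Mathematics* 14: 641–664.

Dufour, F. and Prieto-Rumeau, T. (2025). On the Feinberg–Piunovskiy theorem and its extension to chattering policies. arXiv:2510.04808.

Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics* 22: 1–21.

Fauß, M. and Zoubir, A. M. (2015). A linear programming approach to sequential hypothesis testing. arXiv:1501.05870.

Fauß, M., Zoubir, A. M., and Poor, H. V. (2020). Minimax optimal sequential hypothesis tests for Markov processes. arXiv:1811.04286.

Feinberg, E. A. and Piunovskiy, A. B. (2002). Nonatomic total rewards Markov decision processes with multiple criteria. *Journal of Mathematical Analysis and Applications* 273: 93–111.

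Feinberg, E. A. and Piunovskiy, A. B. (2019). Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM Journal on Control and Optimization* 57: 163–191.

Middleton, D. and Esposito, R. (1968). Simultaneous optimum detection and estimation of signals in noise. *IEEE Transactions on Information Theory* 14: 434–444.

Novikov, A. (2009). Optimal sequential multiple hypothesis tests. *Kybernetika* 45: 309–330.

Reinhard, D., Fauß, M., and Zoubir, A. M. (2018). Bayesian sequential joint detection and estimation. arXiv:1807.03234.

Reinhard, D., Fauß, M., and Zoubir, A. M. (2020). Bayesian sequential joint detection and estimation under multiple hypotheses. arXiv:2003.12405.

Reinhard, D. and Zoubir, A. M. (2026). (Sequential) joint detection and estimation: classic results and new directions. arXiv:2608.26278.

Wald, A. (1947). *Sequential Analysis*. New York: Wiley.
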